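\documentclass[aps,pre,onecolumn,amsmath,amssymb,nofootinbib]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\FE}{\mathcal{F}}

\begin{document}

\title{Linear statistics in three-terminal chaotic cavities of the unitary class:
emulation of matrix models, first-order transitions and uncomputability}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study linear statistics of the transmission and reflection eigenvalues of a
chaotic cavity with three ideal leads and broken time-reversal symmetry, when the
numbers of channels grow in fixed proportions. With two leads, the large deviations
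of such statistics are governed by a Coulomb gas with a strictly convex energy. We
prove that with three leads, and with polynomial statistics of unrestricted degree,
the same problem contains every unitary multi-matrix model, up to an arbitrarily
small error at the leading exponential order. The construction has three
consequences. If the logarithmic Laplace transform of every such statistic has a
large-$N$ limit, then every unitary multi-matrix model has a planar free energy at
every coupling; we do not decide whether these limits exist. Some pairs of
statistics undergo a first-order phase transition, which is impossible with two
leads. Finally, using the theorem $\mathrm{MIP}^*=\mathrm{RE}$, we show that no
algorithm computes, for all such statistics, either the edge of the support or the
large-$N$ logarithmic Laplace transform, even to within a fixed additive error.
\end{abstract}

\maketitle

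\section{Introduction}

This paper is concerned with charge transport through a chaotic cavity connected to
three ideal leads. Lead $i$ carries $N_i=\nu_iN$ open channels, where
$\nu_1,\nu_2,\nu_3$ are fixed positive integers and $N$ is large. The cavity is
described by its unitary scattering matrix
\begin{equation}
S=\begin{pmatrix}S_{11}&S_{12}&S_{13}\\ S_{21}&S_{22}&S_{23}\\
S_{31}&S_{32}&S_{33}\end{pmatrix},
\end{equation}
whose block $S_{ij}$ has size $N_i\times N_j$. The eigenvalues of
$S_{ij}S_{ij}^\dagger$ lie in $[0,1]$. They are the transmission eigenvalues for
$i\ne j$ and the reflection eigenvalues for $i=j$. If lead $j$ alone is biased, the
current in another lead $i$ is proportional to $\Tr S_{ij}S_{ij}^\dagger$, and its
shot noise to $\Tr[S_{ij}S_{ij}^\dagger(1-S_{ij}S_{ij}^\dagger)]$ \cite{buttiker}.
When time-reversal symmetry is broken ($\beta=2$), Random Matrix Theory takes $S$ to
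be Haar distributed on the unitary group \cite{beenakker}. This is our setting.

Conductances and shot noises are examples of \emph{linear statistics},
\begin{equation}\label{stat}
A=\sum_{i,j}\Tr f_{ij}\big(S_{ij}S_{ij}^\dagger\big),
\end{equation}
where the $f_{ij}$ are real polynomials. Deviations of $A$ of order $N$ are probed by
the logarithmic Laplace transform
\begin{equation}\label{JN}
J_N(A)=-\frac1{N^2}\log\E\,e^{-NA}.
\end{equation}

For two leads the large-$N$ behavior of \eqref{JN} is well understood. All four
blocks are governed by one set of eigenvalues, which form a Coulomb gas. The limit of
$J_N(A)$ is the minimum of an explicit, strictly convex functional of the charge
density \cite{bag,hiaipetz}. Since the minimizer is unique, the limit is
differentiable along every line of statistics. Vivo, Majumdar and Bohigas \cite{vmb}
solved this problem for the conductance and the shot noise, found third-order phase
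transitions, and gave a procedure for general linear statistics. Their approach was
later applied to joint statistics \cite{cfv}, to the Andreev conductance
\cite{damle} and to the Wigner time delay \cite{texier}; see \cite{ms} for a review.

Work on three leads has mostly concerned conductances, for instance in the presence
of a voltage probe \cite{bb}. There are reasons to hope for a general theory here
too. The three spectra in one block row of $S$ are related as the spectra of two
Hermitian matrices and their sum. For that problem the possible spectra are
described by Horn's inequalities \cite{klyachko,kt}, and large deviations have been
obtained by Narayanan and Sheffield \cite{ns}. Chains of matrices also have
variational solutions \cite{matytsin,gz,guionnet}. General multi-matrix models are
much harder. For unitary matrices the planar limit is known to exist when the
potential is small \cite{cgm}. At arbitrary coupling, to our knowledge, only bounds
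are available \cite{bcg}, and existence is an open problem tied to the theory of free
entropy \cite{voiculescu}.

Our purpose is to show that the third lead already takes the cavity from the solvable
class to the general one. Although \eqref{stat} involves one Haar matrix and only nine
spectra, it can reproduce any unitary multi-matrix model. In particular, no algorithm
can extend the procedure of \cite{vmb} to all three-terminal linear statistics.

Several ideas come from elsewhere. Simple models that simulate all others are known
for classical spins \cite{dlcc}, and uncomputable large-size limits are known for
quantum spin systems \cite{cpw}. Generating interactions by perturbation theory is
common in quantum complexity \cite{kkr}. Isolating a periodic orbit by a choice of
edge lengths is a device from quantum graphs \cite{ks,gs}. That minima of general
trace polynomials are uncomputable is a known consequence \cite{gh} of
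$\mathrm{MIP}^*=\mathrm{RE}$ \cite{mip}. What is new is the encoding of such a
polynomial, together with the Haar measure of its arguments, in the nine spectra of a
cavity.

Section \ref{summary} states the results and Section \ref{method} sets up the method.
In Section \ref{freezing} we use the Coulomb gas to freeze four of the spectra. In
Section \ref{gauge} we use the other five to build an arbitrary matrix model. Section
\ref{uncomp} proves uncomputability, and Section \ref{concl} lists open problems. One
lemma on the Coulomb gas is proved in the Appendix.

\section{Summary of results}\label{summary}

The results below hold for $\beta=2$ and every choice of $\nu_1,\nu_2,\nu_3$, in
particular for three equal leads. We write $\tr$ for the trace divided by the size of
the matrix.

\medskip
\noindent{\bf Emulation of matrix models.} A \emph{word} $w(u)$ is a product of
unitary matrices $u_1,\dots,u_r$ and their inverses. After a reweighting by one linear
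statistic, other linear statistics have nearly the same joint large deviations as the
traces of any given words in independent Haar matrices.

\begin{theorem}\label{thm1}
Let $w_1,\dots,w_k$ be words and let $L,\varepsilon>0$. There are an integer $q$ and
linear statistics $A_0,A_1,\dots,A_{2k}$ with the following property. For all large
$N$, with $n=\lfloor N/q\rfloor$, and every $L$-Lipschitz
$F:\mathbb R^{2k}\to\mathbb R$,
\begin{equation}\label{main}
\left|\frac1{n^2}\log
\frac{\E\,e^{-NA_0-n^2F(A_1/N,\dots,A_{2k}/N)}}{\E\,e^{-NA_0}}
-\frac1{n^2}\log\int_{U(n)^r}
e^{-n^2F(\re\tr w_1,\,\im\tr w_1,\dots,\,\im\tr w_k)}\,du\right|\le\varepsilon .
\end{equation}
\end{theorem}

\begin{corollary}\label{cor}
Suppose that $J_N(A)$ converges for every linear statistic $A$. Then
\[
\lim_{n\to\infty}\frac1{n^2}\log\int_{U(n)^r}
\exp\Big(-n\re\sum_jc_j\Tr w_j(u)\Big)\,du
\]
exists for all $r$, all finite families of words $w_j$ and all complex $c_j$. This
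includes $U(n)$ lattice Yang--Mills theory on every finite lattice and at every
't~Hooft coupling.
\end{corollary}

We neither prove nor assume that $J_N(A)$ converges.

\medskip
\noindent{\bf First-order phase transitions.} The functions
$p\mapsto J_N(A_0+pA_1)$ are concave and uniformly Lipschitz, so they have limits
along subsequences.

\begin{theorem}\label{thm2}
There are linear statistics $A_0,A_1$ such that every subsequential limit of
$p\mapsto J_N(A_0+pA_1)$ has a point where its derivative jumps by at least $1$. If
$(A_0/N,A_1/N)$ satisfies a large deviation principle at speed $N^2$, its rate
function is not convex, and so is not a Legendre transform.
\end{theorem}

\medskip
\noindent{\bf Uncomputability.} The direct sum of two scattering matrices is again
one, so $\min_SA$ is subadditive in $N$. The lower edge of the support,
\begin{equation}
e(A)=\lim_{N\to\infty}\frac1N\min_SA=\inf_N\frac1N\min_SA ,
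\end{equation}
therefore exists. Let $\mu_{ij}$ be $1/N$ times the counting measure of the
eigenvalues of $S_{ij}S_{ij}^\dagger$. Let $\mathcal K$ be the weak closure of the set
of all nine-tuples $\mu=(\mu_{ij})$ that occur for some $N$ and $S$. It is compact, and
convex by direct sums. With $A(\mu)=\sum\int f_{ij}\,d\mu_{ij}$ we have
$e(A)=\min_{\mathcal K}A(\mu)$.

A real function of a finite input is \emph{lower computable} if an algorithm, given
the input, prints a sequence of rationals whose supremum is the value of the
function. Every computable function is lower computable.

\begin{theorem}\label{thm3}
Let $A$ range over the linear statistics with rational coefficients.
\begin{enumerate}
\item[(a)] The edge $e(A)$ is not lower computable.
\item[(b)] No function $\tilde J$ that satisfies
$\liminf_NJ_N(A)-1\le\tilde J(A)\le\limsup_NJ_N(A)+1$ for all $A$ is lower computable.
\item[(c)] No algorithm lists inequalities $A(\mu)\ge c$, with $c$ rational, whose
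common solutions among nine-tuples of measures $\mu_{ij}$ of mass $\nu_i$ on $[0,1]$
form exactly $\mathcal K$.
\end{enumerate}
\end{theorem}

Part (b) applies whether or not $J_N(A)$ converges, and the constant $1$ may be
replaced by any other. Since $e(pA)=pe(A)$ for $p>0$, part (a) also excludes computing
the edge to within a fixed error. Part (c) says that, in contrast with Horn's problem,
the inequalities between the singular values of the nine blocks of a unitary matrix
have no complete recursive description.

\section{Summary of the emulation method}\label{method}

We pass from the cavity to the words through a chain of intermediate models. Write
$\|X\|$ for the operator norm and $\|X\|_2^2=\tr XX^\dagger$. Constants $C$ and $c$
never depend on $N$. An integer $K$ will be chosen in Section \ref{orbits}, and we set
\begin{equation}
n=\lfloor N/2K\rfloor,\qquad m=Kn,\qquad\text{so that}\quad 0\le N-2m<2K .
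\end{equation}

A \emph{model} is a sequence of probability spaces indexed by $N$, together with a
linear space of \emph{observables}. An observable is a sequence of real random
variables, bounded uniformly in $N$. The observables of a cavity are the variables
$A/N$, where we now allow the $f_{ij}$ to be continuous functions. For a bounded random
variable $Y$ put
\[
\FE[Y]=-n^{-2}\log\E\,e^{-n^2Y}.
\]
To \emph{tilt} a model by $X_0$ is to reweight it by $e^{-n^2X_0}$.

We say that a model $\mathfrak M$ \emph{emulates} $\mathfrak M'$ if the following
holds. For every finite vector $X'$ of observables of $\mathfrak M'$ and every
$\varepsilon>0$, there are an observable $X_0$ and a vector $X$ of observables of
$\mathfrak M$ such that
\begin{equation}\label{emul}
\limsup_{N\to\infty}\ \sup_F\ \big|\FE[X_0+F(X)]-\FE[X_0]-\FE[F(X')]\big|\le\varepsilon .
\end{equation}
Here $F$ runs over the functions that are $1$-Lipschitz for the $\ell^1$ norm
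$|\cdot|$, and we may assume $F(0)=0$. A uniformly small change of the observables has
a small effect on \eqref{emul}. Continuous functions may thus be replaced by
polynomials, and terms that are uniformly $o(1)$ may be ignored.

\begin{lemma}\label{trans}
Emulation is transitive.
\end{lemma}

\begin{proof}
Given $X''$ in the third model, choose $X_0',X'$ in the second as in \eqref{emul}.
Emulate the vector $(X_0',X')$ by a vector $(X_0,X)$ of the first model, with tilt
$Y_0$. Apply \eqref{emul} to the functions $x_0+F(x)$ and $x_0$, and subtract. This
shows that $X$, with tilt $Y_0+X_0$, emulates $X''$ with error $3\varepsilon$.
\end{proof}

\begin{lemma}\label{couple}
Let $X$ and $X'$ be given. Each of the following conditions implies that, for every
$\varepsilon>0$, \eqref{emul} holds with a suitable $X_0$. The probability space may
be enlarged to define $\tilde X$.
\begin{enumerate}
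\item[(i)] For all $\delta,R>0$ there is a tilt under which, for large $N$, some event
$\mathcal G$ has probability at least $1-e^{-Rn^2}$, some vector $\tilde X$ independent
of $\mathcal G$ has the law of $X'$, and $|X-\tilde X|\le\delta$ on $\mathcal G$.
\item[(ii)] There are an observable $\varphi\ge0$ and a vector $\tilde X$, independent
of $\varphi$ and with the law of $X'$, such that $|X-\tilde X|\le C\sqrt\varphi$.
Moreover $\mathrm{Prob}(\varphi\le\delta)\ge e^{-C_\delta n^2}$ for every $\delta>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $b>0$ bound $|X|$ and $|X'|$, and take $R=2b$. Under the tilt,
\[
(1-e^{-Rn^2})\,e^{-\delta n^2}\,\E e^{-n^2F(X')}\le\E e^{-n^2F(X)}
\le e^{\delta n^2}\,\E e^{-n^2F(X')}+e^{-bn^2}.
\]
The last term is at most $\E e^{-n^2F(X')}$, so \eqref{emul} holds with error $\delta$.

(ii) Tilt by $\Lambda\varphi$. The vector $\tilde X$ keeps its law and stays independent
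of $\varphi$. The tilted probability of $\varphi>\delta$ is at most
$\exp[-n^2(\Lambda\delta/2-C_{\delta/2})]$. So (i) holds, with $\Lambda$ large.
\end{proof}

The last hypothesis of (ii) will follow from a standard bound for a Haar matrix
$U\in U(n)$:
\begin{equation}\label{ball}
\mathrm{Prob}\big(\|U-U_0\|\le\delta\big)\ge(1+2\pi/\delta)^{-n^2}
\qquad\text{for every }U_0\in U(n).
\end{equation}
Indeed, the Hermitian matrices of norm at most $\pi$ have a $\delta$-net with at most
$(1+2\pi/\delta)^{n^2}$ points, and the map $H\mapsto e^{iH}$ is $1$-Lipschitz and sends
them onto $U(n)$.

\section{Freezing four spectra}\label{freezing}

\subsection{An inverse problem for the Coulomb gas}

Consider $k$ points in $[0,1]$ with density proportional to
\begin{equation}\label{gas}
\prod_{i<j}(x_i-x_j)^2\prod_i(1-x_i)^{\alpha_k}e^{-kV(x_i)},
\end{equation}
where $V$ is continuous, $\alpha_k\ge0$ and $\alpha_k/k\to\alpha$. Its energy is
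\[
\mathcal E(\mu)=-\iint\log|x-y|\,d\mu(x)d\mu(y)+\int\big[V(x)-\alpha\log(1-x)\big]d\mu(x).
\]
We use the following known facts \cite{bag,hiaipetz}. The partition function is
$\exp[-k^2\min\mathcal E+o(k^2)]$. The empirical measure $\hat\mu$ satisfies a large
deviation principle at speed $k^2$, with rate $I=\mathcal E-\min\mathcal E$. For
$\alpha_k=0$ the same is true on any compact interval. By Varadhan's lemma,
\begin{equation}\label{varadhan}
-k^{-2}\log\E\,e^{-k^2\Phi(\hat\mu)}\longrightarrow\min(\Phi+I)
\end{equation}
for continuous $\Phi$. By the Arzel\`a--Ascoli theorem, the convergence is uniform over
bounded equicontinuous families of functions $\Phi$. We metrize weak convergence by the
Wasserstein distance $d_W$.

For a signed measure $\sigma$ of total mass zero on $[0,1]$, the logarithmic energy is
\begin{equation}\label{energy}
\mathcal D(\sigma)=\sum_{j\ge1}\frac2j\Big(\int\mathsf T_j(2x-1)\,d\sigma(x)\Big)^2\in[0,\infty],
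\end{equation}
where $\mathsf T_j$ is the Chebyshev polynomial. It is lower semicontinuous. By Wiener's
lemma it is infinite if $\sigma$ has an atom. Let $\rho$ be a probability measure with a
continuous logarithmic potential, and suppose that
$V-\alpha\log(1-x)=2\int\log|x-y|\,d\rho(y)+\xi(x)+\text{const}$, where $\xi\ge0$ vanishes
on $\supp\rho$. Completing the square gives
\begin{equation}\label{rate}
I(\mu)=\mathcal D(\mu-\rho)+\int\xi\,d\mu .
\end{equation}
The next lemma, proved in the Appendix, says that \eqref{rate} can be approached even
when $\rho$ has atoms.

\begin{lemma}\label{inverse}
Let the probability measure $\rho$ on $[0,1]$ be the sum of finitely many atoms and of a
measure, possibly zero, that has compact support in $[0,1)$ and a continuous
logarithmic potential. Let $\xi:[0,1]\to[0,\infty]$ be lower semicontinuous and vanish
on $\supp\rho$. If $\alpha>0$, assume that $\xi(x)\ge c|\log(1-x)|$ for $x<1$ near $1$,
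with $c>0$. Define $I$ by \eqref{rate}. Then there are continuous potentials $V_s$ whose
rate functions $I_s$ satisfy
\[
\min(\Phi+I_s)\longrightarrow\min(\Phi+I)\qquad(s\downarrow0),
\]
uniformly over bounded equicontinuous families of $\Phi$. Moreover, $I_s$ vanishes at a
measure supported within distance $2s$ of $\supp\rho$.
\end{lemma}

\subsection{Closing channels in two leads}

\begin{lemma}\label{narrow}
The cavity with $(N_1,N_2,N_3)$ channels emulates the cavity with $(m,m,N_3)$ channels.
\end{lemma}

\begin{proof}
We reduce lead 1 to $m$ channels. The same argument then reduces lead 2.

Regard the other two leads as one, with $N'$ channels, and put $k=\min(N_1,N')$. Then
$m/k\to\kappa\in(0,1)$. The polar decomposition \cite{beenakker} reads
\[
S=\diag(a,v)\,R(x)\,\diag(a',v').
\]
Here $a,a'\in U(N_1)$ and $v,v'\in U(N')$ are Haar matrices, independent of each other
and of $x$. The matrix $R(x)$ couples $k$ pairs of channels by rotations with cosines
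$\sqrt{x_i}$ and fixes the other channels. The reflection eigenvalues $x_i$ follow
\eqref{gas} with $V=0$ and $\alpha_k=|N'-N_1|$. A tilt by a statistic of $S_{11}$ adds any
continuous potential $V$ to this gas. Linear statistics do not depend on $a,a'$.

Suppose that $k-m$ of the $x_i$ equal $1$. Then $N_1-m$ channels of lead 1 are fully
reflected and split off. What remains is the polar form of a cavity with $m$ channels in
lead 1, with the same $v,v'$. Each statistic changes only by a deterministic constant.
So, given a vector $X'$ of polynomial observables of the narrow cavity, there is a
vector $X$ of polynomial observables of the wide one that agrees with it up to $o(1)$ on
such configurations.

Put $\Phi_N(\hat\mu)=-k^{-2}\log\E_{v,v'}e^{-n^2F(X)}$. For ordered $x$ and $y$ we have
$\|R(x)-R(y)\|_2^2\le Cd_W(\hat\mu_x,\hat\mu_y)$, and $X$ is Lipschitz for $\|\cdot\|_2$.
Thus $\Phi_N$ is bounded and H\"older continuous, uniformly in $N$ and $F$. Extend it to
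all probability measures with the same bounds.

In the narrow cavity, the $m$ reflection eigenvalues follow \eqref{gas} with exponent
$N'-m\ge N/2$. Their rate function has the form \eqref{rate} with data $\rho',\xi'$. Here
$\rho'$ is the Jacobi equilibrium measure, which has a continuous potential and compact
support in $[0,1)$, and $\xi'$ diverges logarithmically at $1$. Add $k-m$ points at $1$.
At speed $k^2$, the enlarged empirical measure has the rate \eqref{rate} with
\[
\rho=\kappa\rho'+(1-\kappa)\delta_1,\qquad \xi=\kappa\xi'\ \text{on }[0,1),\qquad\xi(1)=0 ,
\]
because $\mathcal D(\mu-\rho)$ is infinite unless $\mu(\{1\})=1-\kappa$.

By \eqref{varadhan}, $(n/k)^2\FE[F(X')]=\min(\Phi_N+I)+o(1)$. For the wide cavity tilted
by the potential $V_s$ of Lemma \ref{inverse}, the corresponding quantity is
$\min(\Phi_N+I_s)+o(1)$. Both estimates are uniform in $F$, and Lemma \ref{inverse} gives
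\eqref{emul} for small $s$.
\end{proof}

\subsection{Final result for the frozen spectra}\label{frozen}

In the cavity with $(m,m,N_3)$ channels, consider the $2m\times2m$ corner
\[
M=\begin{pmatrix}S_{11}&S_{12}\\ S_{21}&S_{22}\end{pmatrix}.
\]
Unitarity gives, for $i=1,2$,
\begin{equation}\label{strips}
S_{i1}S_{i1}^\dagger+S_{i2}S_{i2}^\dagger=1-S_{i3}S_{i3}^\dagger,\qquad
S_{1i}^\dagger S_{1i}+S_{2i}^\dagger S_{2i}=1-S_{3i}^\dagger S_{3i}.
\end{equation}
It also shows that $M$ and $S_{33}$ have the same singular values below $1$. Up to
constants, linear statistics are therefore the sums of spectral statistics of nine
matrices: the four $S_{ij}S_{ij}^\dagger$ with $i,j\le2$, the four sums in
\eqref{strips}, and $MM^\dagger$. In this form, polynomial statistics make sense for
any matrix $M$.

Write $\mathbb C^m=\mathbb C^K\otimes\mathbb C^n$. Let $E_a$ be the projection on the
$a$-th copy of $\mathbb C^n$, and put $D=\sum_{a=1}^KaE_a$. Fix $t=1/16$ and a rational
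$0<\eta<1/(30K)$. The \emph{frozen model} $\mathfrak F_\eta$ is the random matrix $M$ with
blocks
\begin{equation}\label{orbital}
S_{ij}=U_{ij}\sqrt{t+\eta_{ij}D}\;U'_{ij},\qquad
\eta_{11}=\eta_{22}=\eta,\quad\eta_{12}=\eta_{21}=\eta^2 ,
\end{equation}
where the eight matrices $U_{ij},U'_{ij}\in U(m)$ are independent and Haar distributed.
Its observables are the normalized spectral statistics just described. All squared
singular values in \eqref{orbital} are smaller than $1/9$.

\begin{lemma}\label{freeze}
The cavity with $(m,m,N_3)$ channels emulates $\mathfrak F_\eta$.
\end{lemma}

\begin{proof}
Since $N_3\ge2m$, the density of $M$ is proportional to $\det(1-MM^\dagger)^{N_3-2m}$ on
$\|M\|\le1$ \cite{collins}. Multiply it by
\[
\exp\big[-(\nu_3-1)N\Tr\log\max(1-MM^\dagger,\tfrac12)\big],
\]
which is a tilt by a linear statistic, and call the product $\omega(M)$. Then
$\omega\le1$, and $\omega=0$ if a block has norm above $1$. Let $\mathcal B$ be the event
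that all four blocks have norm at most $1/3$. On $\mathcal B$ we have $MM^\dagger\le4/9$,
so $\omega=\det(1-MM^\dagger)^{N-2m}\ge e^{-CN}$.

Under Lebesgue measure on the product of four unit balls, the blocks are independent and
have independent Haar singular vectors. The squared singular values of each block follow
\eqref{gas} with $k=m$ and $\alpha_k=0$. Apply Lemma \ref{inverse} to block $(i,j)$,
taking for $\rho$ the spectral measure $\rho_{ij}$ of $t+\eta_{ij}D$, and $\xi=\infty$ off
its support. Then $I$ vanishes at $\rho_{ij}$ and is infinite elsewhere. Let $P_s$ be the
product measure tilted by the four potentials $V_s$. The cavity, tilted in the same way,
has a law proportional to $\omega P_s$.

Let $\mathcal G$ be the event that each of the four empirical measures is within distance
$\delta$ of $\rho_{ij}$. Fix $R>0$. Lemma \ref{inverse} with
$\Phi(\mu)=-(R+2)d_W(\mu,\rho_{ij})/\delta$ shows that, for small $s$, $I_s\ge R+1$ wherever
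$d_W\ge\delta$. Hence $P_s(\mathcal G^c)\le e^{-Rn^2}$ for large $N$. For small $s$ the
minimizers are supported in $[0,1/9]$, so restricting the gases to this interval does not
change their minimal energies. Hence $P_s(\mathcal B)=e^{-o(n^2)}$. It follows that
$P_s(\mathcal B\cap\mathcal G)$ and $\int\omega\,dP_s$ are both $e^{-o(n^2)}$.

Now let $X$ be a vector of polynomial observables, bounded by $b>0$ for $\|M\|\le2$. Let
$Z$ be the mean of $e^{-n^2F(X)}$ in $\mathfrak F_\eta$, so that $Z\ge e^{-bn^2}$. Take
$R=2b$, and take $\delta$ so small that, on $\mathcal G$, moving the singular values to
their frozen positions changes $X$ by at most $\varepsilon$. The events $\mathcal B$ and
$\mathcal G$ depend only on the singular values of the blocks. Therefore
\[
e^{-\varepsilon n^2-o(n^2)}Z\le\int\omega\,e^{-n^2F(X)}dP_s\le e^{\varepsilon n^2}Z+e^{-bn^2},
\]
which is \eqref{emul}.
\end{proof}

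\section{Building a matrix model from the other five spectra}\label{gauge}

\subsection{A ring of four unitary matrices}

In the frozen model, the matrices
\[
Y_1=U_{11}^\dagger U_{12},\qquad Y_2=U'_{22}U_{12}'^{\dagger},\qquad
Y_3=U_{22}^\dagger U_{21},\qquad Y_4=U'_{11}U_{21}'^{\dagger}
\]
are independent and Haar distributed. The \emph{ring model} consists of four such
matrices. Its observables are the linear combinations of
\begin{equation}\label{ringobs}
\re\tr W^\ell\quad(\ell\ge0),\qquad
\tr\big(E_aY_iDY_i^\dagger E_a\big)^j\quad(j=1,2),\qquad\text{where}\quad
W=Y_1Y_2^\dagger Y_3Y_4^\dagger .
\end{equation}

\begin{lemma}\label{ring}
For small $\eta$, each quantity in \eqref{ringobs} differs by at most $C\eta$ from an
observable of $\mathfrak F_\eta$, for all $n$ and all configurations. That observable, the
constant $C$ and the admissible range of $\eta$ can be computed. Consequently the cavity
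emulates the ring model.
\end{lemma}

\begin{proof}
Let $M_0$ be the matrix \eqref{orbital} with $\eta=0$, so that $\|M-M_0\|\le C\eta$. The
diagonal blocks of $M_0M_0^\dagger$ equal $2t$, and its upper right block is
$tU_{11}(1+W)Y_4U_{21}^\dagger$. Each eigenvalue $e^{i\vartheta}$ of $W$ thus gives two
eigenvalues $2t(1\pm\cos\frac\vartheta2)$ of $M_0M_0^\dagger$. Hence
\begin{equation}
\tr\mathsf T_{2\ell}\big(8M_0M_0^\dagger-1\big)=\re\tr W^\ell ,
\end{equation}
and replacing $M_0$ by $M$ costs $O(\eta)$.

The four sums in \eqref{strips} are unitarily equivalent to the four matrices
$2t+\eta(D+\eta B)$ with $B=Y_iDY_i^\dagger$. The matrix $Z=\sum_{a\ne b}E_aBE_b/(a-b)$ is
anti-Hermitian and has norm at most $K^3$. Taylor's formula gives, in operator norm,
\[
e^{\eta Z}(D+\eta B)e^{-\eta Z}=D+\eta\sum_aE_aBE_a+O(\eta^2).
\]
By Weyl's inequality, the eigenvalues of $D+\eta B$ are $a+\eta(y+O(\eta))$, where
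$a=1,\dots,K$ and $y\in[1,K]$ runs over the $n$ eigenvalues of the block $E_aBE_a$.

The windows $[a,a+\eta(K+1)]$ are disjoint. Define $f(a+\eta y)=y^j$ on the $a$-th window,
set $f=0$ on the other windows, and interpolate linearly. Then
$\tr f(D+\eta B)=\tr(E_aBE_a)^j+O(\eta)$. All the constants are explicit in $K$ and $\ell$.
The last assertion follows from Lemmas \ref{narrow} and \ref{freeze} by taking $\eta$ small.
\end{proof}

\subsection{Wiring a network of beam splitters}

A \emph{network} is a directed graph with $K$ edges in which every vertex has equal in- and
out-degree, either $1$ or $2$. Number the edges so that those leaving a common vertex are
consecutive. Define an orthogonal $K\times K$ matrix $\Theta$ as follows. The entry
$\Theta_{ab}$ vanishes unless edge $a$ ends where edge $b$ begins. The submatrix belonging
to a vertex is $1$ or $2^{-1/2}\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$.
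We also write $\Theta$ for $\Theta\otimes1_n$.

Let $G=U(n)^K$ be the group of block-diagonal unitary matrices $g=\diag(g_1,\dots,g_K)$. The
\emph{network model} consists of a Haar element $g\in G$. Its observables are the linear
combinations of the traces $\re\tr(g\Theta)^\ell$ with $\ell\ge0$.

\begin{lemma}\label{wire}
For every network, the ring model has an explicit observable $\varphi\ge0$ such that:
\begin{enumerate}
\item[(i)] $\varphi=0$ when $Y_1=g\Theta$ with $g\in G$ and $Y_2=Y_3=Y_4=1$;
\item[(ii)] for every configuration there are $\gamma,\gamma'\in G$ with
$\|W-\gamma\Theta\gamma'\|_2\le C\sqrt\varphi$.
\end{enumerate}
Moreover, the ring model emulates the network model.
\end{lemma}

\begin{proof}
Let $c_a$ be the mean of the labels of the edges that leave the end vertex of $a$. Put
$Q=\sum_ac_aE_a$. Let $\chi_b=1/4$ if $b$ leaves a vertex of degree $2$, and $\chi_b=0$
otherwise. For $Y\in U(m)$ and $B=YDY^\dagger$ define
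\begin{equation}\label{penalty}
\varphi_\Theta(Y)=\Big[\tr(Q-B)^2-\frac1K\sum_b\chi_b\Big]+\sum_a\|E_a(B-Q)E_a\|_2^2 .
\end{equation}
Since $\tr B^2$ is constant, $\varphi_\Theta(Y_i)$ is a combination of the quantities
\eqref{ringobs}. It is unchanged by $Y\mapsto gY$ with $g\in G$.

Because $\sum_a\|E_aYE_b\|_2^2=1/K$, the bracket in \eqref{penalty} equals
\[
\sum_{a,b}\big[(c_a-b)^2-\chi_b\big]\,\|E_aYE_b\|_2^2 .
\]
The coefficient vanishes when $\Theta_{ab}\ne0$. Otherwise $|c_a-b|\ge1$, and the coefficient
is at least $3/4$. So $\varphi_\Theta\ge0$. Also $E_a\Theta D\Theta^\dagger E_a=c_aE_a$, so
$\varphi_\Theta(\Theta)=0$.

Write $Y=Y_{\rm on}+Y_{\rm off}$, where $Y_{\rm off}$ collects the blocks with
$\Theta_{ab}=0$. We have shown that $\|Y_{\rm off}\|_2^2\le\frac43\varphi_\Theta$. Up to a
permutation of rows, $Y_{\rm on}$ is a direct sum of square contractions, one for each vertex.
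Replace each of them by its unitary polar factor, and call the result $Y'$. Then
\[
\|Y'-Y_{\rm on}\|_2^2\le1-\|Y_{\rm on}\|_2^2=\|Y_{\rm off}\|_2^2 .
\]
Hence $\|Y-Y'\|_2\le C\sqrt{\varphi_\Theta(Y)}$, and the last sum in \eqref{penalty},
evaluated at $Y'$, is at most $C\varphi_\Theta(Y)$.

At a vertex of degree $2$, the cosine--sine decomposition writes the block of $Y'$ as
\[
\begin{pmatrix}v_1&0\\0&v_2\end{pmatrix}
\begin{pmatrix}\cos\vartheta&\sin\vartheta\\ \sin\vartheta&-\cos\vartheta\end{pmatrix}
\begin{pmatrix}v_3&0\\0&v_4\end{pmatrix},
\]
with $v_i\in U(n)$ and a diagonal matrix $0\le\vartheta\le\pi/2$. If $a$ is the first edge
entering this vertex, the $a$-th diagonal block of $Y'DY'^\dagger-Q$ is
$-\frac12v_1\cos(2\vartheta)v_1^\dagger$. It follows that
$\|\vartheta-\pi/4\|_2\le C\sqrt{\varphi_\Theta(Y)}$. Replacing every $\vartheta$ by $\pi/4$
shows that $Y$ lies within $C\sqrt{\varphi_\Theta(Y)}$ of the set $G\Theta G$.

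The network of $K$ separate loops has $\Theta=1$; call its function $\varphi_1$. Then
\[
\varphi=\varphi_\Theta(Y_1)+\varphi_1(Y_2)+\varphi_1(Y_3)+\varphi_1(Y_4)
\]
satisfies (i) and (ii), with $\gamma,\gamma'$ chosen measurably.

Finally, replace $Y_1$ by $gY_1$, where $g$ is an independent Haar element of $G$. This changes
neither the law of the ring nor the value of $\varphi$. The new matrix $W$ lies within
$C\sqrt\varphi$ of $g\gamma\Theta\gamma'$, which is conjugate to $\tilde g\Theta$ with
$\tilde g=\gamma'g\gamma$. The element $\tilde g$ is Haar distributed and independent of the
original $Y_i$, hence of $\varphi$. Also
$|\tr W^\ell-\tr(\tilde g\Theta)^\ell|\le C\ell\sqrt\varphi$. Since $\varphi$ has a zero and is
Lipschitz in operator norm uniformly in $n$, \eqref{ball} and Lemma \ref{couple}(ii) apply.
\end{proof}

\subsection{Reading words from periodic orbits}\label{orbits}

Suppose that each edge $e$ of a directed graph holds a matrix $g_e\in U(n)$. The
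\emph{holonomy} of a directed path is the ordered product of its matrices. A directed cycle is
\emph{simple} if it visits no vertex twice.

\begin{lemma}\label{words}
From words $w_1,\dots,w_k$ one can construct a network, observables $\psi\ge0$ and
$X_1,\dots,X_k$ of its model, and a map $g\mapsto u(g)\in U(n)^r$ such that:
\begin{enumerate}
\item[(i)] every $u\in U(n)^r$ equals $u(g)$ for some $g$ with $\psi(g)=0$;
\item[(ii)] $|X_j-\re\tr w_j(u(g))|\le C\sqrt\psi$ for all $g$;
\item[(iii)] $u(g)$ is Haar distributed and independent of $\psi$.
\end{enumerate}
Moreover, this network model emulates the model of $r$ independent Haar matrices whose
observables are spanned by the $\re\tr w_j$.
\end{lemma}

\begin{proof}
\emph{Step 1: a graph on three vertices.} Start from vertices $0,1,2$, an edge $x:0\to1$, an
edge $y:1\to2$ and edges $z_1,\dots,z_r:2\to0$. Put $u_i=g_xg_yg_{z_i}$. We enlarge the graph by
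repeating one operation: take a directed path of one or two edges through distinct vertices,
and close it by a new edge. This creates a simple cycle.

Let $h_1,h_2,\dots$ be the holonomies of the cycles so created. Each new edge occurs once in its
own cycle and in no earlier one. Hence the map from the edge matrices to
$(g_x,g_y,u_1,\dots,u_r,h_1,h_2,\dots)$ is a bijection that preserves Haar measure.

Put $\tau_0=1$, $\tau_1=g_x$ and $\tau_2=g_xg_y$. Say that an edge $e:a\to b$ \emph{carries} the
word $w$ if $\tau_ag_e\tau_b^{-1}=w(u)$ whenever all $h_i=1$. Let $H_{ab}$ be the set of words
that can be carried by an edge $a\to b$ after finitely many operations. Closing one edge gives
$H_{ab}^{-1}\subset H_{ba}$. Closing a path of two edges, and then closing the new edge, gives
$H_{ab}H_{bc}\subset H_{ac}$ for distinct $a,b,c$.

The edges $x$ and $y$ carry the empty word, so all six sets contain it. The second inclusion then
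shows that the six sets coincide. They form a group containing each $u_i$, so they contain every
word. We may therefore construct, for each $j$, an edge $0\to1$ carrying $w_j$, and an edge
$1\to0$ carrying the empty word. These two edges form a simple cycle. Let $X_j$ be the real part
of the normalized trace of its holonomy, and put
\[
\psi=\sum_i(1-\re\tr h_i)=\frac12\sum_i\|h_i-1\|_2^2 .
\]
That holonomy is a fixed word in $g_x$, $g_y$, the $u_i$ and the $h_i$, and it equals $w_j(u)$
when all $h_i=1$. This gives (i)--(iii) for the present graph.

\emph{Step 2: reduction of the degrees.} Replace each of the three vertices by a directed path.
Attach the incoming edges to the first vertices of the path and the outgoing edges to the
remaining ones, one edge to each vertex. Mark the last vertex that receives an incoming edge. All
in- and out-degrees are now at most $2$, and their total deficits are equal. Add edges until all
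degrees equal $2$.

Each old edge lifts to a directed path between two marked vertices, and simple cycles lift to
simple cycles. Each lift contains an edge that lies on no other lift. So the holonomies of the
lifts are independent Haar matrices and take all values. Use them as the edge matrices of Step 1.

\emph{Step 3: choice of lengths.} Let the graph of Step 2 have $E$ edges. Subdivide the $i$-th
edge into $\ell_0+2^i$ edges, where $\ell_0=(E+2)2^E$. This is our network, and $K$ is its number
of edges. Subdivision preserves (i)--(iii).

Take a simple cycle of the graph of Step 2, with edge set $\mathcal C$. In the network its length
is $\ell=\sum_{i\in\mathcal C}(\ell_0+2^i)$. A closed directed walk of length $\ell$ traverses the
$i$-th subdivided edge a whole number $k_i$ of times, and $\sum_ik_i(\ell_0+2^i)=\ell$. If
$\sum k_i>|\mathcal C|$, the left side exceeds $\ell$, because $\ell_0\ge2^{E+1}$. If
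$\sum k_i<|\mathcal C|$, it is at most $(|\mathcal C|-1)(\ell_0+2^E)<\ell$. Thus
$\sum k_i=|\mathcal C|$ and $\sum k_i2^i=\sum_{i\in\mathcal C}2^i$.

A sum of $|\mathcal C|$ powers of two with a repeated term has fewer than $|\mathcal C|$ nonzero
binary digits. So $k_i=1$ on $\mathcal C$ and $k_i=0$ elsewhere. The walk is then the cycle itself,
started at one of its $\ell$ edges. Expanding the trace over closed walks gives the exact identity
\begin{equation}
\tr(g\Theta)^\ell=\pm\frac{\ell}{K}\,2^{-|\mathcal C|/2}\,\tr(\text{holonomy of }\mathcal C),
\end{equation}
with a known sign. Hence $\psi$ and the $X_j$ are observables of the network model. Lemma
\ref{couple}(ii) and \eqref{ball} complete the proof.
\end{proof}

\subsection{Imaginary parts and a random sign}

Let $\mathfrak W$ be the model of independent Haar matrices $u_1,u_2,\ldots\in U(n)$ whose
observables are spanned by the real parts $\re\tr w$ of all words. Let $\mathfrak T$ contain in
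addition an independent fair sign $\sigma=\pm1$, with observables spanned by $\sigma$, $\re\tr w$
and $\im\tr w$.

\begin{lemma}\label{phase}
$\mathfrak W$ emulates $\mathfrak T$.
\end{lemma}

\begin{proof}
We pass through a model $\mathfrak W'$ with an independent uniform angle $\theta$ and observables
spanned by $\re(e^{ij\theta}\tr w)$, $j\in\mathbb Z$.

To emulate finitely many of these in $\mathfrak W$, take further Haar matrices $Z,v_1,\dots,v_d$
that do not occur in the words. Tilt by $\sum_{i\le d}\|[Z,v_i]\|_2^2$, which is an observable of
$\mathfrak W$. For fixed $Z$, the function $v\mapsto\|[Z,v]\|_2^2$ has mean $2(1-|\tr Z|^2)$ and is
$4$-Lipschitz for $\|\cdot\|_2$. By concentration on $U(n)$ \cite{meckes}, it falls below its mean
by more than $\delta$ with probability at most $e^{-c\delta^2n^2}$, where $0<c\le1$ is an absolute
constant. For $\delta<1$, the event $1-|\tr Z|^2>\delta$ therefore has unnormalized weight at most
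$(2e^{-c\delta^2n^2})^d$.

The total weight is at least $e^{-4n^2}(1+2\pi\sqrt d)^{-n^2}$, as one sees from \eqref{ball} by
restricting to $\|Z-1\|\le d^{-1/2}$. So, for any $R$ and large $d$, the event
$\mathcal G=\{1-|\tr Z|^2\le\delta\}$ has tilted probability at least $1-e^{-Rn^2}$ for large $n$.

The tilted law is invariant under multiplication of $Z$ by a phase. Hence $\theta=\arg\tr Z$ is
uniform and independent of $\mathcal G$. On $\mathcal G$ we have $\|Z-e^{i\theta}\|_2^2\le2\delta$.
Lemma \ref{couple}(i), applied to the observables $\re\tr(Z^jw)$, shows that $\mathfrak W$ emulates
$\mathfrak W'$.

In $\mathfrak W'$ take $\varphi=1+\cos4\theta$. The signs $\sigma=\sgn\cos\theta$ and
$\sigma'=\sgn\sin\theta$ are fair, and independent of each other and of $\varphi$. The observables
$\sqrt2\cos\theta$, $\re\tr w$ and $\sqrt2\sin\theta\,\im\tr w$ lie within $\sqrt\varphi$ of
$\sigma$, $\re\tr w$ and $\sigma'\im\tr w$. Complex conjugation of all the $u_i$ preserves Haar
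measure, so the factor $\sigma'$ does not affect the joint law. Now apply Lemma \ref{couple}(ii).
\end{proof}

\subsection{Final results for the emulation and the first-order transition}

\begin{proof}[Proof of Theorem \ref{thm1} and Corollary \ref{cor}]
Let $X'$ be a finite vector of observables of $\mathfrak T$. Lemma \ref{phase} emulates it, to any
given accuracy, using finitely many words. This step involves only $n$, and not $K$. Choose the
network of Lemma \ref{words} for these words, which fixes $K$, and put $q=2K$. Lemmas \ref{words},
\ref{wire} and \ref{ring}, combined as in Lemma \ref{trans}, give \eqref{emul} for $X'$ with
polynomial observables $X_0$ and $X$ of the cavity.

Put $A_0=q^{-2}NX_0$, so that $NA_0=n^2X_0+o(n^2)$. Take for $X'$ a large multiple of the vector of
real and imaginary parts of the $\tr w_j$, and divide $X$ by the same factor. This gives
\eqref{main}.

If $F$ is linear, the first term in \eqref{main} equals $q^2[J_N(A_0)-J_N(A)]+o(1)$ for a fixed
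statistic $A$. Under the hypothesis of Corollary \ref{cor} this converges. As $N$ grows, $n$ takes
all large values. So the upper and lower limits of the second term differ by at most
$2\varepsilon$, and $\varepsilon$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Apply the preceding argument to $X'=\sigma$ with $\varepsilon=1/100$, and write $X=A_1/N$. Put
\[
j_N(p)=\FE[X_0+pX]-\FE[X_0]=q^2\big[J_N(A_0+q^{-2}pA_1)-J_N(A_0)\big]+o(1).
\]
Let $j$ be a limit along a subsequence. It is concave, $j(0)=0$, and \eqref{emul} gives
$j(\pm\frac12)\le-\frac12+\varepsilon$. So $j'$ takes both signs in $(-\frac12,\frac12)$.

For $|p|\le\frac12$, the functions $px$ and $px-\frac12(1-|x|)_+$ are $1$-Lipschitz and agree at
$x=\pm1$. By \eqref{emul}, the mean of $\exp[\frac12n^2(1-|X|)_+]$ under the tilt $X_0+pX$ is at
most $e^{(2\varepsilon+o(1))n^2}$. Markov's inequality gives, under this tilt and for large $N$,
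\begin{equation}\label{gap}
\mathrm{Prob}\big(|X|\le\tfrac12\big)\le e^{-n^2/5}.
\end{equation}
Where $j$ is differentiable, Chernoff's bound shows that $X$ concentrates at $j'(p)$ along the
subsequence. Hence $|j'(p)|\ge\frac12$ at all such $p\in(-\frac12,\frac12)$. Being monotone, $j'$
jumps from at least $\frac12$ to at most $-\frac12$ at some point $p_c$.

Suppose now that $(A_0/N,A_1/N)$ has a rate function $\Psi$. Letting $p$ tend to $p_c$ from both
sides shows that $\Psi(x_0,x_1)+x_0+q^{-2}p_cx_1$ has a minimizer with $x_1\ge\frac12$ and one with
$x_1\le-\frac12$. By \eqref{gap} it has none with $|x_1|<\frac12$. So $\Psi$ is not convex.
\end{proof}

\section{Uncomputability}\label{uncomp}

For an observable $X$ of any of our models, let $e(X)$ be its infimum over all sizes and all
configurations. We assume that $e$ is lower computable for the cavity, and pass this property along
the chain of models until it contradicts \cite{mip}. Lower computability is preserved by suprema
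over effectively listed families. It is also preserved by approximation with computable error
bounds, so it extends from rational polynomials to the explicit continuous functions used above.

\subsection{From the cavity to words}

Take $N=2m$. A matrix $M$ of the frozen model is a contraction, so it is the corner of a scattering
matrix with $(m,m,2m)$ channels. Add fully reflected channels to reach $(N_1,N_2,N_3)$, and call the
result a \emph{padded} matrix. Every observable of $\mathfrak F_\eta$ is the value of an explicit
statistic $A/N$ on padded matrices.

All padded matrices have the same four measures $\mu^0=(\mu_{ij})_{i,j\le2}$. Let $\mathcal K_0$ be the
set of points of $\mathcal K$ with these four components. We claim that padded matrices are dense in
$\mathcal K_0$.

Take scattering matrices whose spectra converge to a point of $\mathcal K_0$. Passing to direct sums of
copies, we may assume that $N=2Kn\to\infty$. Change the incoming and outgoing bases in leads 1 and 2 so
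that $S_{11}$ and $S_{22}$ are diagonal, with increasing nonnegative entries. The last $N_i-m$ entries of
$S_{ii}$ tend to $1$ on average. By unitarity, the other entries in their rows and columns have total
squared modulus $o(N)$.

The part of $S$ within leads 1 and 2 therefore differs from a direct sum $M'\oplus1$ by $o(1)$ in
$\|\cdot\|_2$, where $M'$ has four blocks of size $m\times m$. Ordered singular values are $1$-Lipschitz
for the Hilbert--Schmidt norm. So the squared singular values of these blocks have the limiting
distributions $\rho_{ij}$. Moving them to their exact positions shows that $M'$ lies within $o(1)$ of a
matrix of the frozen model. As in Section \ref{frozen}, the moments of all nine spectra are polynomial
traces of this part of $S$. This proves the claim.

The set $\mathcal K$ is compact and convex, and statistics are continuous and affine on it. The minimax
theorem \cite{sion} gives
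\begin{equation}\label{minimax}
\min_{\mathcal K_0}A=\min_{\mu\in\mathcal K}\sup_B\big[A(\mu)+B(\mu)-B(\mu^0)\big]
=\sup_B\big[e(A+B)-B(\mu^0)\big],
\end{equation}
where $B$ runs over the statistics of the four blocks with $i,j\le2$. By continuity, rational $B$
suffice. Hence $e$ is lower computable for the frozen models, uniformly in $K$ and $\eta$. By the
computable error bound of Lemma \ref{ring}, it is lower computable for the ring model.

Next let $X'$ be a network observable, and let $X$ be the ring observable obtained by replacing
$g\Theta$ by $W$. Parts (i) and (ii) of Lemma \ref{wire} give
\[
e(X')\ge e(X+\Lambda\varphi)\ge e(X')+\min_{y\ge0}(\Lambda y-C\sqrt y)=e(X')-\frac{C^2}{4\Lambda}.
\]
Thus $e(X')=\sup_{\Lambda\in\mathbb N}e(X+\Lambda\varphi)$ is lower computable. The same argument applies
to parts (i) and (ii) of Lemma \ref{words}, whose construction is effective. We conclude that
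\begin{equation}\label{wordmin}
e(P)=\inf_n\min_{u\in U(n)^r}P(u),\qquad P=\sum_jc_j\re\tr w_j,\quad c_j\in\mathbb Q,
\end{equation}
is lower computable.

\subsection{From words to the halting problem}

A \emph{game} consists of finite sets of questions $x$ and answers $a$, a rational probability
distribution $\pi(x,y)$, and a rule $\Delta(x,y,a,b)\in\{0,1\}$. Its synchronous value is
\[
\mathrm{val}=\sup\sum_{x,y,a,b}\pi(x,y)\,\Delta(x,y,a,b)\,\tr(P^x_aP^y_b).
\]
The supremum runs over all $n$ and all orthogonal projections $P^x_a$ on $\mathbb C^n$ with
$\sum_aP^x_a=1$ for each $x$. We use the theorem of Ji, Natarajan, Vidick, Wright and Yuen \cite{mip} in
the synchronous form stated in \cite{gh}: \emph{there is an algorithm that assigns a game to each Turing
machine, so that $\mathrm{val}=1$ if the machine halts and $\mathrm{val}\le\frac12$ if it does not.}

Given a game, choose distinct rationals $t_a\in[-1,1]$, one for each answer. Let $L_a$ be the Lagrange
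polynomials for these nodes, and put $\Omega(t)=\prod_a(t-t_a)$. The matrices $H_x=(u_x+u_x^\dagger)/2$
range over all Hermitian contractions. The function
\[
P_\Lambda=-\sum_{x,y,a,b}\pi(x,y)\,\Delta(x,y,a,b)\,\tr\big[L_a(H_x)L_b(H_y)\big]
+\Lambda\sum_x\tr\Omega(H_x)^2
\]
has the form \eqref{wordmin}.

Taking $H_x=\sum_at_aP^x_a$ gives $e(P_\Lambda)\le-\mathrm{val}$. Conversely, rounding the eigenvalues of
$H_x$ to the nearest nodes moves $H_x$ by at most $C\|\Omega(H_x)\|_2$ in $\|\cdot\|_2$, and turns the
$L_a(H_x)$ into projections that sum to $1$. Hence $e(P_\Lambda)\ge-\mathrm{val}-C/\Lambda$.

So a machine fails to halt exactly when $e(P_\Lambda)>-\frac34$ for some $\Lambda\in\mathbb N$. If
\eqref{wordmin} were lower computable, we could list all the machines that do not halt. This is
impossible, which proves Theorem \ref{thm3}(a).

\subsection{Final results for the Laplace transform and the spectral inequalities}

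Put $\nu=\nu_1+\nu_2+\nu_3$, and let $C_A$ be a Lipschitz constant of $S\mapsto A/N$ for the operator
norm. It can be read off from the coefficients of $A$. Restrict the integral in \eqref{JN} to a ball of
radius $1/p$ around a minimizer of $A$. By \eqref{ball},
\[
0\le J_N(pA)-\frac pN\min_SA\le C_A+\nu^2\log(1+2\pi p).
\]
Any function $\tilde J$ as in Theorem \ref{thm3}(b) therefore satisfies
\[
e(A)=\sup_{p\in\mathbb N}\frac{\tilde J(pA)-1-C_A-\nu^2\log(1+2\pi p)}{p}.
\]
If $\tilde J$ were lower computable, $e$ would be too. This proves (b).

For (c), suppose that an algorithm lists inequalities $A_l(\mu)\ge c_l$ that define $\mathcal K$. Apply the
minimax theorem on the compact convex set of all nine-tuples with the prescribed masses. It gives
\[
e(A)=\sup_\lambda\min_\mu\Big[A(\mu)-\sum_l\lambda_l\big(A_l(\mu)-c_l\big)\Big],
\]
where $\lambda$ runs over the finitely supported sequences of nonnegative rationals. The inner minimum
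reduces to nine minima of polynomials on $[0,1]$, and so is computable. This contradicts (a), and completes
the proof of Theorem \ref{thm3}.

\section{Conclusions}\label{concl}

With two leads, one convex variational problem describes the large deviations of all linear statistics. We
have shown that in the unitary class this fails as soon as a third lead is attached. Four of the nine spectra
can be frozen, four more wire the singular vectors into any chosen network, and the last one measures the
periodic orbits of that network. The cavity thus inherits the first-order transitions and the uncomputability
of general unitary matrix models, and the existence of its large-$N$ limit would imply the existence of theirs.

Several questions remain open. Our statistics have very high degree, and the theorems say nothing about the
conductances and shot noises of three leads alone, which may well be solvable. The first-order transition was
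found in a family $A_0+pA_1$, and we have not shown one in a family $pA$. For $\beta=1$ and $\beta=4$ the
blocks $S_{ij}$ and $S_{ji}$ have the same singular values, so the construction does not apply to three leads.
Finally, we do not know whether $J_N(A)$ always converges. By Corollary \ref{cor}, a single unitary
multi-matrix model without a planar limit would give a three-terminal statistic for which it does not.

\appendix

\section{Proof of Lemma \ref{inverse}}

Let $s>0$ be small. Obtain $\rho_s$ from $\rho$ by spreading each atom uniformly over an interval of length
$s$ that lies in $[0,1-s]$ and within distance $2s$ of the atom. Then $\rho_s$ has a continuous potential and
support in $[0,1-s]$, and $\rho_s\to\rho$ weakly. Put
\[
\xi_s(x)=\min\Big\{\inf_y\Big[\xi(y)+\frac{|x-y|}s\Big],\
\frac{(\operatorname{dist}(x,\supp\rho)-2s)_+}{s}\Big\}.
\]
These functions are continuous and nonnegative, vanish on $\supp\rho_s$, and increase to $\xi$ as
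$s\downarrow0$. Define
\[
V_s(x)=2\int\log|x-y|\,d\rho_s(y)+\xi_s(x)+\alpha\log\max(1-x,s).
\]
This potential is continuous, and \eqref{rate} gives
\[
I_s(\mu)=\mathcal D(\mu-\rho_s)+\int\Big[\xi_s(x)+\alpha\log_+\frac s{1-x}\Big]d\mu(x).
\]
In particular $I_s(\rho_s)=0$.

Suppose that $\mu_s\to\mu$ as $s\downarrow0$. Fix $s_0$. Lower semicontinuity of $\mathcal D$ and monotonicity of
$\xi_s$ give
\[
\liminf I_s(\mu_s)\ge\mathcal D(\mu-\rho)+\int\xi_{s_0}\,d\mu .
\]
Letting $s_0\downarrow0$ yields $\liminf I_s(\mu_s)\ge I(\mu)$. By compactness,
$\liminf\min(\Phi+I_s)\ge\min(\Phi+I)$ for every continuous $\Phi$.

Conversely, let $I(\mu)<\infty$. Then $\mu-\rho$ has no atoms, so $\mu$ has exactly the atoms of $\rho$. Hence
$\mu_s=\mu-\rho+\rho_s$ is a probability measure. It converges to $\mu$, and
\[
\mathcal D(\mu_s-\rho_s)=\mathcal D(\mu-\rho),\qquad\int\xi_s\,d\mu_s\le\int\xi\,d\mu .
\]
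If $\alpha>0$, the hypothesis on $\xi$ makes $\log(1-x)$ integrable for the non-atomic part of $\mu$. The
remaining term in $I_s(\mu_s)$ then tends to zero by dominated convergence. So
$\limsup I_s(\mu_s)\le I(\mu)$, and therefore $\limsup\min(\Phi+I_s)\le\min(\Phi+I)$.

Both minima are $1$-Lipschitz functions of $\Phi$ for the uniform norm. Hence the convergence is uniform over
bounded equicontinuous families. \qed

\end{document}
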